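\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof for Generating Distributions with Multivalued Stochastic Relay Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random number generation becomes a structural problem when the sources of randomness may only be wired in series and in parallel. Lee and Bruck studied this problem for $N$-state relays, where the two compositions are `min' and `max'. They showed that every distribution with denominator $q^n$ can be realized from deterministic switches and independent stochastic switches of probabilities $\frac12,\ldots,\frac1q$, and they bounded the number of stochastic switches. Their proof solves a max-recurrence by a long case analysis for $q=2$ and is outlined for general $q$.

We give a short, complete proof of the same bound for all $q$, $n$ and $N$. The distribution is written as a sorted word, and the recurrence is replaced by the fact that this word changes letter at most $N-1$ times. The same count gives the error bounds for these circuits, with smaller constants when $q>2$. The sorted word also leads to a universal probability generator for denominator $2^n$ that has $O(Nn^2)$ switches but is not series-parallel in general.
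\end{abstract}

\section{Introduction}

\subsection{Motivation}
A physical network cannot run an arbitrary sampling algorithm. It has a few kinds of random components and a few rules for connecting them. Relay circuits are a simple model in which to ask: How many random components does a given distribution cost? Lee and Bruck \cite{LB} gave an upper bound, and our purpose is to show that it can be read directly off their circuit.

\subsection{Algorithmic and Structural Random Number Generation}
On the algorithmic side, von Neumann \cite{vN} extracted fair bits from a biased coin, and Knuth and Yao \cite{KY} turned fair bits into arbitrary distributions. The interval algorithm of Han and Hoshi \cite{HH} subdivides $[0,1]$ at random until the current interval lies within the block assigned to one outcome.

On the structural side, Wilhelm and Bruck \cite{WB} added random switches to the relay circuits of Shannon \cite{Sh} and realized every probability $a/2^n$ with at most $n$ fair switches. Zhou, Loh, and Bruck \cite{ZLB} studied other denominators and the effect of errors. Lee and Bruck \cite{LB,LBj} passed from two states to $N$.

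\subsection{Multivalued Stochastic Relays}
Fix $N\ge2$. A switch has a state in $\{0,\ldots,N-1\}$, and we call state $0$ \emph{open} and state $N-1$ \emph{closed}. The series composition $xy$ has state $\min(x,y)$, and the parallel composition $x+y$ has state $\max(x,y)$. Circuits built from these two operations are \emph{sp circuits}. The state of a general two-terminal circuit is the maximum, over all paths between the terminals, of the minimum along the path.

We write $[i]$ for the deterministic switch in state $i$. A \emph{$p$-pswitch} is closed with probability $p$ and open otherwise. In a circuit expression, every occurrence of a fraction $p$ denotes a new $p$-pswitch, and all pswitches are independent. A circuit \emph{realizes} the distribution of its state.

\subsection{The Theorem of Lee and Bruck}
Let $q\ge2$ and $n\ge0$ be integers, and put $\ell=\lceil\log_qN\rceil$. The main result of \cite{LB} (Theorem 3 there for $q=2$, Theorem 5 for general $q$) is as follows. With the switch set $\mathbf S=\{\frac12,\ldots,\frac1q\}$ and the deterministic switches, every $N$-state distribution with denominator $q^n$ is realized by an sp circuit with at most
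\begin{equation}\label{eq:f}
f_{q,n,N}=
\begin{cases}
q^n-1, & n\le\ell,\\
q^\ell-1+(q-1)(N-1)(n-\ell), & n\ge\ell
\end{cases}
\end{equation}
pswitches.\footnote{Theorem 5 of \cite{LB} prints only the second line, which needs $n\ge\ell$: it equals $0$ for $q=2$, $n=1$, $N=4$. Theorem numbers and comparisons refer to the arXiv version \cite{LB}. We have not had access to the full text of the journal version \cite{LBj}.}

For $q=2$, the proof in \cite{LB} uses a relabeling lemma to obtain a recurrence that maximizes over all ways of dividing the states between two subcircuits. It locates the maximum by a concavity argument, and then checks (\ref{eq:f}) by two inductions with cases for the rounded logarithms. For general $q$, these steps are outlined. Our proof needs none of them.

The circuit we analyze is that of Lee and Bruck, and our sorted word is a discrete form of their block-interval picture. The recursion tree of the circuit is the tree of the interval algorithm. Charging undecided intervals to the block boundaries they contain is a familiar idea in the analysis of that algorithm \cite{HH,DG}. Our contribution is to observe that this count gives exactly (\ref{eq:f}), and that it also controls the errors.

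The paper contains the following:
\begin{enumerate}
\item The proof for binary distributions (Section II).
\item The proof for rational distributions (Section III).
\item Error bounds from the same count (Section IV).
\item A non-sp universal probability generator for binary distributions with $O(Nn^2)$ switches (Section V).
\end{enumerate}
The proof of the main theorem is complete at the end of Section III. No result is used without proof.

\section{Realizing Binary $N$-state Distributions}

We represent the distribution $(\frac{x_0}{q^n},\ldots,\frac{x_{N-1}}{q^n})$ by its \emph{sorted word}
\[
w=\underbrace{0\cdots0}_{x_0}\,\underbrace{1\cdots1}_{x_1}\,\cdots\,\underbrace{(N-1)\cdots(N-1)}_{x_{N-1}}
\]
of length $q^n$. To realize the distribution is to output the letter at a uniformly random position of $w$, which we call a \emph{random letter} of $w$.

For $0\le k\le n$, cut $w$ into $q^k$ consecutive parts of equal length, the \emph{pieces of level $k$}. A \emph{jump} is a pair of adjacent positions that hold different letters. The sorted word has at most $N-1$ jumps.

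\begin{lemma}[Counting Pieces]\label{lem:count}
If a word of length $q^n$ has at most $m$ jumps, then at most $\min(q^k,m)$ of its pieces of level $k$ are nonconstant.
\end{lemma}
\begin{IEEEproof}
There are $q^k$ pieces, they are disjoint, and each nonconstant one contains a jump.
\end{IEEEproof}

Since $q^k\le N-1$ exactly when $k<\ell$, summing a geometric series shows that (\ref{eq:f}) is the same as
\begin{equation}\label{eq:sum}
f_{q,n,N}=(q-1)\sum_{k=0}^{n-1}\min(q^k,N-1).
\end{equation}

\begin{theorem}[Binary Distributions]\label{thm:bin}
Let $w$ be the sorted word of an $N$-state distribution with denominator $2^n$. Define $C(w)=[i]$ if every letter of $w$ is $i$. Otherwise cut $w$ into a left half $w_1$ and a right half $w_2$, and define
\[
C(w)=C(w_1)+\tfrac12\,C(w_2).
\]
Then $C(w)$ realizes the distribution and has at most $f_{2,n,N}$ pswitches.
\end{theorem}
\begin{IEEEproof}
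We show by induction on the length that $C(w)$ outputs a random letter of $w$. This is clear for constant words. Otherwise $C(w_1)\le C(w_2)$, because $w$ is sorted. So $C(w)$ equals $C(w_2)$ if the new pswitch is closed and $C(w_1)$ if it is open. This is a random letter of a random half.

The circuit has one pswitch for each nonconstant piece, and pieces of level $n$ are constant. Lemma \ref{lem:count} and (\ref{eq:sum}) give the bound.
\end{IEEEproof}

For example, $(\frac14,\frac38,\frac14,\frac18)$ has the word $00111223$. Its nonconstant pieces are the word itself, $0011$, $1223$, $12$ and $23$. They account for the five pswitches of
\[
\bigl([0]+\tfrac12[1]\bigr)+\tfrac12\Bigl(\bigl([1]+\tfrac12[2]\bigr)+\tfrac12\bigl([2]+\tfrac12[3]\bigr)\Bigr).
\]

\section{Realizing Rational Distributions}

For general $q$, the only further task is to choose one of $q$ pieces uniformly. The pswitches $\frac12,\ldots,\frac1q$ do this by the rule of reservoir sampling \cite{Vi}, in which item $j$ replaces the current choice with probability $\frac1j$.

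\begin{theorem}[Rational Distributions]\label{thm:rat}
Let $q\ge2$, and let $w$ be the sorted word of an $N$-state distribution with denominator $q^n$. Define $C(w)=[i]$ if every letter of $w$ is $i$. Otherwise cut $w$ into consecutive parts $w_1,\ldots,w_q$ of equal length, and define
\begin{equation}\label{eq:C}
C(w)=C(w_1)+\tfrac12\,C(w_2)+\cdots+\tfrac1q\,C(w_q).
\end{equation}
Then $C(w)$ realizes the distribution and has at most $f_{q,n,N}$ pswitches.
\end{theorem}
\begin{IEEEproof}
We use the same induction. Let $J$ be the largest $j$ whose $\frac1j$-pswitch in (\ref{eq:C}) is closed, with $J=1$ if all are open. Since $w$ is sorted, $C(w_1)\le\cdots\le C(w_q)$, and hence $C(w)=C(w_J)$. The index $J$ is independent of the subcircuits, and
\[
\Pr(J=j)=\frac1j\cdot\frac{j}{j+1}\cdots\frac{q-1}{q}=\frac1q .
\]
So $C(w)$ is a random letter of a random part, that is, a random letter of $w$.

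The circuit has $q-1$ pswitches for each nonconstant piece. Lemma \ref{lem:count} and (\ref{eq:sum}) give the bound.
\end{IEEEproof}

The algorithm in \cite{LB} also stops early when a piece has the distribution of a pswitch in $\mathbf S$, and uses that single pswitch for the piece. This keeps the distribution and cannot increase the count, so Theorem \ref{thm:rat} covers that version too.

\section{Robustness of Probability Generation}

Suppose now that the pswitches are imprecise. They remain independent and are still either open or closed, but each closing probability may be off by up to $\epsilon$. The \emph{error} of a state is the absolute difference between its actual and intended probabilities.

For this model, Theorems 6 and 7 of \cite{LB} give the bound $(q+1)\epsilon$ for all states and $q\epsilon$ for the states $0$ and $N-1$. We keep the one-step estimate of \cite{ZLB,LB} and add up the steps with Lemma \ref{lem:count}. The resulting bounds agree with theirs for $q=2$ and are smaller for $q>2$.

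\begin{theorem}[Robustness]\label{thm:rob}
If every pswitch in the circuit of Theorem \ref{thm:rat} is off by at most $\epsilon$, then every state has error at most $\frac{(q+1)(q+2)}{2q}\epsilon$. The states $0$ and $N-1$ have error at most $\frac{q+2}{2}\epsilon$.
\end{theorem}
\begin{IEEEproof}
Fix a state $s$, and let $e(v)$ be its error in $C(v)$ for a piece $v$. Under any setting of the pswitches, $C(v)$ is a letter of $v$. So $e(v)=0$ unless $v$ is \emph{mixed}, meaning that it contains both $s$ and some other letter.

Let $v$ be mixed, with parts $v_1,\ldots,v_q$. Let $D_j$ consist of the first $j$ branches of $C(v)$ in (\ref{eq:C}), and let $\delta_j$ be the error of $s$ in $D_j$. If the $\frac1j$-pswitch actually closes with probability $\beta$, then
\[
\Pr(D_j{=}s)=\beta\Pr(C(v_j){=}s)+(1-\beta)\Pr(D_{j-1}{=}s).
\]
Replacing $\beta$ by $\frac1j$ changes the right side by at most $\epsilon$. Therefore
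\[
j\delta_j\le j\epsilon+e(v_j)+(j-1)\delta_{j-1}.
\]
Summing over $j=2,\ldots,q$, with $\delta_1=e(v_1)$ and $\delta_q=e(v)$, gives
\begin{equation}\label{eq:err}
e(v)\le\eta+\frac1q\sum_{j=1}^q e(v_j),\qquad \eta=\frac{(q-1)(q+2)}{2q}\,\epsilon .
\end{equation}
Thus each mixed piece of level $k$ contributes at most $\eta q^{-k}$ to $e(w)$.

The mixed pieces are the nonconstant pieces of the binary word that marks the positions of $s$ in $w$. This word has at most $m$ jumps, where $m=1$ for $s\in\{0,N-1\}$ and $m=2$ otherwise. By Lemma \ref{lem:count},
\[
e(w)\le\eta\sum_{k\ge0}q^{-k}\min(q^k,m)\le\eta\Bigl(1+\frac{m}{q-1}\Bigr).
\]
The two values of $m$ give the two bounds.
\end{IEEEproof}

A piece realized by a single pswitch has $e(v)\le\epsilon\le\eta$. So (\ref{eq:err}) and the theorem also hold with early stopping.

\section{Universal Probability Generator}

A universal probability generator (UPG) \cite{WB,LB} is a single circuit that can be programmed to realize any distribution $(\frac{x_0}{2^n},\ldots,\frac{x_{N-1}}{2^n})$. Its inputs are the partial sums
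\[
r_t=x_0+\cdots+x_{t-1},\qquad 1\le t\le N-1.
\]
Each $r_t$ is given by its binary digits $d_{t,0},\ldots,d_{t,n}$, most significant first. Every digit $d$ and its complement $\bar d$ may be used as a deterministic switch, closed for $1$ and open for $0$.

For fixed $N$, Lee and Bruck give sp and non-sp UPGs with $O(n^{N-1})$ switches. Number the positions of $w$ from $0$. The letter at position $u$ is then the number of indices $t$ with $r_t\le u$, so we only need to follow the pieces that contain the positions $r_t$. This lowers the exponent for $N\ge4$, although it does not give an sp circuit.

\begin{theorem}[Quadratic UPG]
For $N\ge2$ and $n\ge1$, there is a UPG, not series-parallel in general, with $O(Nn^2)$ switches. It uses only deterministic switches and at most $2(N-1)n$ pswitches of probability $\frac12$.
\end{theorem}
\begin{IEEEproof}
For $1\le t\le N-2$ and $0\le k\le n$, the circuit
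\[
E_{t,k}=\prod_{i=0}^{k}\bigl(d_{t,i}d_{t+1,i}+\bar d_{t,i}\bar d_{t+1,i}\bigr)
\]
is closed exactly when $r_t$ and $r_{t+1}$ agree in digits $0,\ldots,k$. By De Morgan's laws, its complement $\bar E_{t,k}$ has a circuit of the same size. Let $\bar E_{0,k}$ and $\bar E_{N-1,k}$ be closed.

Take terminals $A$ and $B$, and nodes $(t,k)$ for $1\le t\le N-1$ and $0\le k\le n$. Join
\begin{enumerate}
\item $A$ to $(1,0)$ by $\bar d_{1,0}$;
\item $(t,k)$ to $(t+1,k)$ by $E_{t,k}$, for $t\le N-2$;
\item $(t,k)$ to $(t,k+1)$ by $\bar d_{t,k+1}+\tfrac12\bar E_{t,k}$, for $k<n$;
\item $(t,k)$ to $B$ by $\bar E_{t-1,k}[t-1]+\tfrac12\bar E_{t,k}\bar d_{t,k+1}[t]$, for $k<n$;
\item $(t,n)$ to $B$ by $[t]$.
\end{enumerate}
There are $O(Nn)$ connections with $O(n)$ switches each. Rules 3 and 4 contain $2(N-1)n$ pswitches in total.

Fix the inputs. Nodes with $r_t=2^n$ cannot be reached from $A$ without passing through $B$ or an open connection, so we discard them. If $r_1=2^n$, the output is $0$, as required. Otherwise, contract the closed connections of rules 1 and 2. This leaves a tree rooted at $A$, with one node for each piece that contains a position $r_t$.

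We claim that the subcircuit below the node of a piece $v$, with terminals that node and $B$, outputs a random letter of $v$. Let $a\le t\le b$ be the indices for which $r_t$ lies in $v$. At level $n$, the only letter of $v$ is $b$, and rule 5 outputs $b$.

At a level $k<n$, all letters of $v$ lie between $a-1$ and $b$. Among $a\le t\le b$, the circuit $\bar E_{t-1,k}$ is closed only for $t=a$, and $\bar E_{t,k}$ is closed only for $t=b$. Consider the two halves of $v$.

\emph{Left half.} Rule 4 supplies the branch $[a-1]$. If the left half contains no $r_t$, all its letters equal $a-1$. Otherwise rule 3 gives a closed connection to its node, whose output is at least $a-1$, and the branch $[a-1]$ has no effect.

\emph{Right half.} If $r_b$ lies in the right half, rule 3 connects to its node through exactly one pswitch. Otherwise all its letters equal $b$, and rule 4 supplies the branch $\frac12[b]$.

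By induction, the subcircuit therefore acts as $L+\frac12R$, where $L$ and $R$ are independent random letters of the two halves. As in Theorem \ref{thm:bin}, this is a random letter of $v$. Taking $v=w$ finishes the proof.
\end{IEEEproof}

\section{Conclusion}
We proved the theorem of Lee and Bruck by counting the nonconstant pieces of a sorted word, level by level. The two cases of their formula correspond to the two limits on that count: the number of pieces and the number of jumps. Weighting the pieces by length gave the error bounds, and following the pieces that contain the partial sums gave a non-sp UPG of quadratic size in $n$. We have not addressed whether other circuits over the same switch set need fewer pswitches in the worst case.

\end{document}
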